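# The price of prior averaging in likelihood-informed subspace methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed subspace (LIS) methods reduce a Bayesian inverse problem to the leading eigenspace of a Gram matrix of log-likelihood gradients. The posterior-averaged matrix certifies the reduction but requires posterior samples. The prior-averaged matrix is cheap, but its known error bounds involve the inverse normalizing constant, which is typically exponential in the number $d_y$ of observations and unbounded as the noise decreases. We determine what prior averaging costs when the data come from the model. For Gaussian noise the cost is a factor of order $d_y$, whatever the forward map, prior, noise level and parameter dimension. This order is optimal. The bound extends to exponential families and fails for Cauchy noise. It yields Hellinger bounds free of the normalizing constant for the active subspace method and its variants. Averaging over a tempered posterior does not interpolate between the two cases: at every intermediate temperature the worst-case cost is exponential in $d_y$. Adding matching noise to the data before tempering restores the linear bound.

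## 1. Introduction

Consider a parameter $x\in\mathbb R^d$ with prior density $\mu$, and a likelihood $f(x;y)>0$ that is $C^1$ in $x$ and a probability density in $y$. The target density is

$$\pi^y(x)=\frac{f(x;y)\mu(x)}{Z(y)},\qquad Z(y)=\int f(x;y)\mu(x)\,dx .$$

LIS methods replace $f$ by a function of a few linear features of $x$. The features come from gradients of $l_y=\log f(\cdot\,;y)$, averaged over either the prior or the posterior. The prior can be sampled before any inference takes place. However, the posterior usually occupies a region of tiny prior mass, so a prior average might overlook the directions that matter there.

Cui and Tong [5, Remark 2.5] quantify this risk by the factor $\sup_x f/Z$. This factor is large even for ordinary data. Its logarithm is on average at least the mutual information between parameter and data, so with $d_y$ observations of noise level $\sigma$ it typically grows like $\sigma^{-d_y}$. We ask:

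> For data generated by the model, by how much can prior averaging understate the error of a subspace?

Throughout, $X\sim\mu$ and $Y\mid X\sim f(X;\cdot)$. The main example is the *Gaussian noise model*

$$Y=G(X)+\xi,\qquad \xi\sim\mathcal N(0,I_{d_y}), \tag{1}$$

in which the noise covariance has been absorbed into the nonlinear map $G$.

### 1.1. Gram matrices and residuals

For $\beta\in[0,1]$, let $\pi_\beta^y\propto f^\beta\mu$ and

$$H_\beta(y)=\int\nabla l_y(x)\nabla l_y(x)^\top\pi^y_\beta(x)\,dx .$$

Thus $H_0$ is the prior average and $H_1$ the posterior average. We omit $y$ when it equals the observed $Y$.

Fix $1\le d_r<d$. The symbol $\mathcal X_r$ denotes a subspace of dimension at most $d_r$, and $P_r$, $P_\perp$ are the orthogonal projectors onto it and its complement. We write $\mathcal X_r^\beta$ for the span of $d_r$ leading eigenvectors of $H_\beta$. For a positive semidefinite $H$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define

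$$\mathcal R(\mathcal X_r,H)=\operatorname{tr}(P_\perp HP_\perp),\qquad \mathcal R^+(\mathcal X_r,H)=\mathcal R(\mathcal X_r,H)+d_r\|P_\perp HP_\perp\| ,$$

where $\|\cdot\|$ is the operator norm. We always have $\mathcal R\le\mathcal R^+\le(d_r+1)\mathcal R$. For the leading eigenspace of $H$,

$$\mathcal R^+=d_r\lambda_{d_r+1}+\sum_{i>d_r}\lambda_i\le2\sum_{i>d_r/2}\lambda_i , \tag{2}$$

so the two residuals have the same order when the eigenvalues decay polynomially.

The cost of using a matrix $H$ in place of $H_1$ is measured by the *transfer factor*

$$\Lambda[H]=\sup_{\mathcal X_r}\frac{\mathcal R(\mathcal X_r,H_1)}{\mathcal R^+(\mathcal X_r,H)},\qquad \frac00:=0 .$$

The supremum is taken after the data are observed, so it covers every data-dependent choice of subspace. The argument of [5] gives $\Lambda[H_0]\le\sup_xf/Z$.

### 1.2. Approximate target densities

Let $g=\sqrt{f/Z}$, and let a bar denote conditional expectation under $\mu$ given $x_r=P_rx$. The three approximations studied in [5] are

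$$\varphi_f\propto\bar f\mu,\qquad\varphi_g\propto\bar g^2\mu,\qquad\varphi_l\propto e^{\bar l}\mu .$$

Their Monte Carlo versions $\varphi^M_s$, $s\in\{f,g,l\}$, replace the bar by an average over $M$ independent draws $X^i_\perp\sim\mu(x_\perp|x_r)$. We write $\mathbb E_M$ for expectation over these draws. The active subspace method [4] is $\varphi_l^M$ on the subspace $\mathcal X_r^0$.

The Hellinger distance is given by $D_H(\pi,\varphi)^2=1-\int\sqrt{\pi\varphi}$. Let $\Delta(\mathcal X_r)$ be its minimum over all densities of the form $\psi(x_r)\mu(x)$. By the Cauchy–Schwarz inequality, $\varphi_g$ attains the minimum and

$$\Delta(\mathcal X_r)^2=1-\|\bar g\|_{L^2(\mu)} . \tag{3}$$

### 1.3. Related work and main contributions

1. **A bound for $H_0$ without the normalizing constant.** Section 2 proves $\mathbb E\Lambda[H_0]\le4(d_y+1)$ in model (1), and a corresponding bound for exponential families.
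2. **Errors of the implemented methods.** Section 3 turns this into Hellinger bounds that allow for Monte Carlo marginalization and a sampled Gram matrix.
3. **Sharpness.** Section 4 shows that the dependence on $d_y$, on $d_r$ and on the failure probability is optimal up to a universal constant. It also shows that no such bound holds for Cauchy noise.
4. **Tempering.** Section 5 shows that the worst case of $\mathbb E\Lambda[H_\beta]$ is exponential in $d_y$ for each $\beta\in(0,1)$, and gives a remedy.
5. **Many observations.** Section 6 replaces $d_y$ by an effective data dimension.

**Table 1.** The supremum of $\mathbb E\Lambda$ over models of the form (1) with $d_y$ observations.

| averaging density | upper bound | lower bound |
|---|---|---|
| prior | $4(d_y+1)$ | $(d_y-2)/216$, for $d_y\ge4$ |
| tempered posterior, $0<\beta<1$ | $4(d_y+1)8^{d_y}$ | $e^{(1-\beta)^2d_y/13}$, for large $d_y$ |
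| tempered posterior of perturbed data | $4(d_y+1)$ | |
| posterior | $1$ | |

Constantine, Kent and Bui-Thanh [4] proved Hellinger bounds for the subspace of $H_0$. Cui and Tong [5] extended the analysis to all three approximations. The constants in both works contain inverse powers of $Z$. Bounds without $Z$ are known in terms of $H_1$ [5, 13] and have since been sharpened [8, 9], but these are all stated through posterior averages.

The closest result that needs only prior samples is due to Cui and Zahm [6]. They use the identity $\mathbb E\pi^Y=\mu$, as we do, to bound the average error of a subspace chosen *independently of the data*. That argument does not reach $\mathcal X_r^0$, which depends on $Y$. Bouillon and Dunbar [2] build a related matrix from a tempered posterior. Their bound concerns an average over data sets near the observed one, rather than the observed posterior itself.

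Our main tool, Lemma 2.2, is a leverage score bound for an entire linear space of vector fields. For a single field it is essentially the known total sensitivity bound for subspace approximation [3, 10]. The extension uses volumetric spanners [1, 7].

## 2. Accuracy of prior-averaged subspaces

We need one structural condition on the likelihood.

**Assumption 2.1.** The vector fields $\nabla l_y$ belong to $L^2(\mu)$ and, as $y$ varies, span a linear space of dimension at most $n$.

The first part says only that $H_0$ exists. The second holds whenever the observation model is an exponential family. In model (1),

$$\nabla l_y=\sum_iy_i\nabla G_i-\tfrac12\nabla|G|^2,$$

so $n=d_y+1$. The same value applies to $d_y$ independent Poisson or Bernoulli observations. The dependence on $x$ may be arbitrarily nonlinear.

For a vector field $U$ and a measure $\nu$, write $H_\nu[U]=\int UU^\top d\nu$.

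**Lemma 2.2.** *Let $\nu$ be a finite measure on $\mathbb R^d$. Let $\mathcal U\subset L^2(\nu)$ be a linear space of continuous vector fields, of dimension at most $n$. There is a function $s:\mathbb R^d\to[0,\infty]$ with $\int s\,d\nu\le4n$ such that, wherever $s(x)<\infty$,*

$$|P_\perp U(x)|^2\le s(x)\,\mathcal R^+(\mathcal X_r,H_\nu[U])\qquad\text{for all }U\in\mathcal U\text{ and all }\mathcal X_r .$$

*Proof.* See Appendix B. ∎

It is essential that one function $s$ serves all $U$. Leverage scores computed separately for each $\nabla l_y$ would depend on $y$, and their prior mean would say nothing about their mean under $\pi^y$. Treating all components of all fields as one scalar function space avoids this difficulty, but gives a constant $nd$ that grows with the ambient dimension.

**Theorem 2.3.** *Under Assumption 2.1, $\mathbb E\Lambda[H_0]\le4n$. In particular, with probability at least $1-\delta$,*

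$$\mathcal R(\mathcal X_r,H_1)\le\frac{4n}{\delta}\,\mathcal R^+(\mathcal X_r,H_0)\le\frac{4n(d_r+1)}{\delta}\,\mathcal R(\mathcal X_r,H_0)\qquad\text{for all }\mathcal X_r . \tag{4}$$

*Proof.* Apply Lemma 2.2 with $\nu=\mu$ and $\mathcal U=\operatorname{span}\{\nabla l_y\}$. For every $y$ and every $\mathcal X_r$,

$$\mathcal R(\mathcal X_r,H_1(y))=\int|P_\perp\nabla l_y|^2\pi^y\,dx\le\mathcal R^+(\mathcal X_r,H_0(y))\int s\,\pi^y\,dx .$$

Hence $\Lambda[H_0]\le\mathbb E[s(X)\mid Y]$, and the right side has mean $\int s\mu\,dx\le4n$. Markov's inequality gives (4). ∎

**Remark 2.4.** The theorem says that a small residual of $H_0$ can be trusted. It does not say that this residual will be as small as that of $H_1$, and in the experiments of [5] it is much larger. If the true law of the data is within total variation distance $\eta$ of the law of $Y$, then (4) holds with probability at least $1-\delta-\eta$.

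## 3. Errors of the approximate target densities

To pass from residuals to errors, we use the Poincaré condition of [5]. The standard Gaussian satisfies it with $\kappa=1$.

**Assumption 3.1.** For every subspace, every $x_r$ and every $\psi\in C^1$,

$$\operatorname{var}_{\mu(x_\perp|x_r)}(\psi)\le\kappa\int|P_\perp\nabla\psi|^2\mu(x_\perp|x_r)\,dx_\perp .$$

Theorem 2.3 is useful for those approximations whose error is controlled by $H_1$. For the log-likelihood marginalization, [5] has bounds only in terms of $H_0$. The next proposition supplies the missing cases.

**Proposition 3.2.** *Under Assumption 3.1, for every $y$ and every $\mathcal X_r$,*

$$\mathbb E_M\,D_H(\pi,\varphi)^2\le c_\varphi\,\frac\kappa4\,\mathcal R(\mathcal X_r,H_1),$$

*with the following constants, where $L=\sup l_y-\inf l_y$.*

| $\varphi$ | $\varphi_f,\ \varphi_g$ | $\varphi_g^M$ | $\varphi_f^M$ | $\varphi_l^M$ | $\varphi_l$ |
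|---|---|---|---|---|---|
| $c_\varphi$ | $1$ | $1+1/M$ | $2$ | $1+M$ | $2+L/2$ |

*Proof.* The first case is [5, Theorem 2.4]. For the others, see Appendix C.1. ∎

Let $\widehat H_0$ be the empirical Gram matrix of $m$ independent prior samples, and $\widehat{\mathcal X}_r$ its leading eigenspace. Write $\mathbb E_m$ for expectation over these samples, and put $V=\int\|\nabla l\nabla l^\top-H_0\|_F^2\,\mu\,dx$.

**Corollary 3.3.** *Under Assumptions 2.1 and 3.1, the following hold with probability at least $1-\delta$ over the data, for every $\varphi$ in Proposition 3.2.*

1) *If $\varphi$ is built on $\mathcal X_r^0$, then*

$$\mathbb E_M D_H(\pi,\varphi)^2\le\frac{2c_\varphi\kappa n}{\delta}\sum_{i>d_r/2}\lambda_i(H_0).$$

2) *If $\varphi$ is built on $\widehat{\mathcal X}_r$, then*

$$\mathbb E_m\mathbb E_M D_H(\pi,\varphi)^2\le\frac{2c_\varphi\kappa n}{\delta}\Big(\sum_{i>d_r/2}\lambda_i(H_0)+2d_r\sqrt{V/m}\Big).$$

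*Proof.* See Appendix C.2. ∎

Neither bound involves $Z$, the ambient dimension, an eigenvalue gap or a posterior expectation. For the active subspace method, $c_\varphi=1+M$, and $M$ is small in practice: [4] uses $M=10$ and [5] uses $M=4$.

Other bounds in terms of $H_1$ transfer in the same way. For a standard Gaussian prior, [13] gives $D_{KL}(\pi,\varphi_f)\le\frac12\mathcal R(\mathcal X_r,H_1)$. On the event (4), this is at most $(2n/\delta)\,\mathcal R^+(\mathcal X_r,H_0)$.

**Remark 3.4.** These bounds can be much smaller than the data-free bound of [6], which is the residual of $\mathbb EH_1(Y)$. Take $\mu=\mathcal N(0,I_d)$ and $G(x)=ax$, with $da^2=\epsilon\ll1$. Then $\mathbb EH_1=a^2I$, whose residual is at least $\epsilon/2$ for $d_r\le d/2$. On the other hand, $H_0=a^4I+a^2YY^\top$, so $\mathcal R^+(\mathcal X_r^0,H_0)=da^4$ for $d_r=1$. Theorem 2.3 and Proposition 3.2 then give $\mathbb ED_H(\pi,\varphi_g)^2\le2\epsilon^2$ with a single direction.

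## 4. Sharpness of the bounds

By (4), the error is small with probability $1-\delta$ once $\mathcal R(\mathcal X_r,H_0)$ is small compared with $\delta/(d_yd_r)$. This is the correct threshold, even for the true Hellinger error of the leading eigenspace.

**Theorem 4.1.** *Let $d_y\ge4$, let $d_r$ be even, and let $\delta\in(0,1)$. There is a model (1), with a standard Gaussian prior and smooth $G$, in which*

$$\mathcal R(\mathcal X_r^0,H_0)\le\frac{8\delta}{(d_y-2)d_r}\qquad\text{and}\qquad\Delta(\mathcal X_r^0)\ge\frac16$$

*with probability at least $\delta/2$. On this event, $\Lambda[H_0]\ge(d_y-2)/(108\delta)$.*

*Proof.* See Appendix D.1. ∎

The finite span in Assumption 2.1 cannot be dropped, even with one observation.

**Proposition 4.2.** *Let $d=2$ and $d_r=d_y=1$. Let the prior be standard Gaussian and the additive noise standard Cauchy. There is a universal $c>0$ with the following property. For every $\epsilon>0$, some smooth $G$ gives $\mathcal R(\mathcal X_r^0,H_0)\le\epsilon$ and $\Delta(\mathcal X_r^0)\ge c$ with probability at least $1/2$.*

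*Proof.* See Appendix D.2. ∎

## 5. Tempered Gram matrices

### 5.1. Tempering the likelihood

The sequential Monte Carlo scheme of [5] estimates $H_\beta$ along an increasing sequence of temperatures, and uses each matrix to sample the corresponding $\pi_\beta$. It is tempting to stop at some $\beta<1$ and use that subspace for $\pi$ itself. One might expect this to be safer than using $H_0$. It can be exponentially less safe.

**Theorem 5.1.** *Consider model (1) with $\beta\in(0,1)$.*

1) *If $H_0(y)$ exists for every $y$, then $\mathbb E\Lambda[H_\beta]\le4(d_y+1)8^{d_y}$.*

2) *There is a sequence of models with standard Gaussian priors, smooth $G$, $d_y\to\infty$ and $d_r=d_y+1$, in which*

$$\mathbb P\Big(\mathcal R(\mathcal X_r^\beta,H_\beta)\le e^{-(1-\beta)^2d_y/12}\Big)\to1,$$

*while $\Delta(\mathcal X_r^\beta)\to1$ and $\Delta(\mathcal X_r^0)\to0$ in probability.*

*Proof.* See Appendix E. ∎

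In claim 2), the tempered matrix reports an exponentially small residual for a useless subspace, while the prior-averaged matrix finds an accurate one. Since $\mathcal R(\mathcal X_r,H_1)\ge4\Delta(\mathcal X_r)^2$, it follows that

$$\Lambda[H_\beta]\ge\frac{e^{(1-\beta)^2d_y/12}}{d_y+2}$$

with probability tending to one. The mechanism is that tempering moves almost all mass from one region to another. The same effect is known to slow down tempering algorithms [12].

### 5.2. Tempering with perturbed data

The density $\pi_\beta^Y$ is a posterior for noise variance $1/\beta$, evaluated at data whose noise variance is $1$. Removing this mismatch removes the exponential loss.

**Theorem 5.2.** *Suppose Assumption 2.1 holds and $\widetilde Y$ is conditionally independent of $X$ given $Y$. Let $\widetilde\pi$ be the law of $X$ given $\widetilde Y$, and put $\widetilde H=\int\nabla l_Y\nabla l_Y^\top d\widetilde\pi$. Then $\mathbb E\Lambda[\widetilde H]\le4n$.*

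*Proof.* Since $\mathbb E\widetilde\pi=\mu$, the span of the fields $\nabla l_y$ lies in $L^2(\widetilde\pi)$ almost surely. Let $s_{\widetilde Y}$ be the function of Lemma 2.2 for $\nu=\widetilde\pi$. Conditioning on $\widetilde Y$ gives $\mathbb Es_{\widetilde Y}(X)\le4n$. The law of $X$ given $(Y,\widetilde Y)$ is $\pi^Y$. Integrating the inequality of Lemma 2.2 against this law gives $\Lambda[\widetilde H]\le\mathbb E[s_{\widetilde Y}(X)\mid Y,\widetilde Y]$. ∎

In model (1), draw an independent $\zeta\sim\mathcal N(0,I_{d_y})$ and set $\widetilde Y=Y+\sqrt{1/\beta-1}\,\zeta$. Then $\widetilde\pi=\pi_\beta^{\widetilde Y}$. So it suffices to run the tempered sampler on perturbed data and evaluate the gradients with the original data. The same perturbation is implicit in the weights that [2] places on neighbouring data sets. Theorem 5.2 also covers conditioning on a subset of the observations.

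## 6. Bounds independent of the data dimension

When most data directions carry little signal, $d_y$ can be replaced by a smaller number.

**Theorem 6.1.** *In model (1), suppose $H_0(y)$ exists for every $y$. Let $W\subset\mathbb R^{d_y}$ be a $k$-dimensional subspace with projector $P_W$, and put $\omega=\mathbb E\sup_x\langle\xi,(I-P_W)G(x)\rangle$. Then*

$$\mathbb E\Lambda[H_0]\le4(k+1)e^{\omega}.$$

*Proof.* See Appendix F. ∎

For example, suppose $|G_i(x)|\le b_i$ in some orthonormal basis, with $\sum_ib_i<\infty$. Choose $k$ such that $\sum_{i>k}b_i\le1$. Then $\omega\le1$, and $\mathbb E\Lambda[H_0]\le4e(k+1)$ uniformly in both $d$ and $d_y$.

## 7. Conclusion

For data generated by a Gaussian noise model, the worst-case price of replacing $H_1$ by $H_0$ is of order $d_y$, or of order $d_yd_r$ when measured against the plain residual. The normalizing constant plays no role. Tempering can raise the price to an exponential in $d_y$ unless the data are perturbed to match the temperature.

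Two points remain open. Our bound for the exactly marginalized $\varphi_l$ needs a bounded log-likelihood, although the bound for its Monte Carlo version does not. Also, the exponents in the two parts of Theorem 5.1 do not match.

## Appendix A: Useful lemmas

The first lemma gives the existence of a small volumetric spanner [7]. The proof follows the determinant argument of [1].

**Lemma A.1.** *Let $S\subset\mathbb R^n$ be compact and span $\mathbb R^n$. There are $u_1,\dots,u_{2n}\in S$, not necessarily distinct, such that every $u\in S$ equals $\sum_ic_iu_i$ with $\sum_ic_i^2\le1$.*

*Proof.* Choose the $u_i$ to maximize the determinant of $A=\sum_{i=1}^{2n}u_iu_i^\top$. The maximum is positive. Given $u_0=u\in S$, put $B=A+uu^\top$ and $\tau_i=u_i^\top B^{-1}u_i$. Then

$$\sum_{i=0}^{2n}\tau_i=n,\qquad\det(B-u_iu_i^\top)=(1-\tau_i)\det B .$$

By maximality, $\tau_0$ is the smallest of the $\tau_i$, so $\tau_0\le1/2$. Therefore $1+u^\top A^{-1}u=\det B/\det A\le2$. The coefficients $c_i=u_i^\top A^{-1}u$ satisfy $\sum_ic_iu_i=u$ and $\sum_ic_i^2=u^\top A^{-1}u\le1$. ∎

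Our examples start from *switching models*. The prior is standard Gaussian on $x=(t,w)\in\mathbb R\times\mathbb R^{d-1}$. The $t$-axis is cut into finitely many intervals $I_z$, at least two. We set $G(t,w)=G_z(w)$ for $t\in I_z$, where the $G_z$ are distinct polynomial maps. We call $z$ the *label* and the Gaussian mass of $I_z$ its *weight*. The noise is additive, and is standard Gaussian or standard Cauchy.

Put $B_\beta=\int\nabla_wl\,\nabla_wl^\top\pi_\beta\,dx$. Let $\mathcal X_*^\beta$ be spanned by the $t$-axis and the $d_r-1$ leading eigenvectors of $B_\beta$. The *smoothed model* convolves $G$ in $t$ with a smooth probability kernel of width $h$.

**Lemma A.2.** *As $h\to0$, the law of $Y$ in the smoothed model converges in total variation to its law in the switching model. Fix $\beta\in[0,1]$. For almost every $y$ such that $d_r=1$ or $\lambda_{d_r-1}(B_\beta)>\lambda_{d_r}(B_\beta)$,*

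$$\mathcal R(\mathcal X_r^\beta,H_\beta)\to\sum_{i\ge d_r}\lambda_i(B_\beta),\qquad\Delta(\mathcal X_r^\beta)\to\Delta(\mathcal X_*^\beta).$$

*The left sides refer to the smoothed model and the right sides to the switching model.*

*Proof.* The two forward maps agree outside a set of values of $t$ of length $O(h)$. This gives the first claim. Since the likelihood is bounded, it also gives convergence of $g$ in $L^2(\mu)$.

On that set, $|\nabla_wl|$ and $h|\partial_tl|$ are bounded by a polynomial in $|w|$, uniformly in $h$. Hence the $w$-block of $H_\beta$ converges to $B_\beta$, and the off-diagonal block stays bounded.

Take adjacent labels $z,z'$ and a point $w_0$ with $G_z(w_0)\ne G_{z'}(w_0)$. For $y$ outside a hyperplane, the log-likelihood of the switching model jumps across their interface by an amount bounded away from zero for $w$ near $w_0$. The density $\pi_\beta$ is bounded below there, uniformly in $h$. By the Cauchy–Schwarz inequality in $t$, the $(t,t)$ entry of $H_\beta$ is at least $c/h$. The Schur complement formula now gives

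$$(I+H_\beta)^{-1}\to\operatorname{diag}\big(0,(I+B_\beta)^{-1}\big).$$

So the residual converges and, by the eigenvalue gap, $\mathcal X_r^\beta\to\mathcal X_*^\beta$. Finally, (3) is jointly continuous in $g$ and the subspace, because rotations act continuously and isometrically on $L^2(\mu)$. ∎

By Fatou's lemma, strict inequalities for these two quantities pass from a switching model to a smooth one, with an arbitrarily small loss of probability.

## Appendix B: Proof of Lemma 2.2

Set $s=\infty$ outside the support of $\nu$, and restrict all functions to the support. The $L^2(\nu)$ norm $\|\cdot\|_\nu$ is then a norm on $\mathcal U$, and we may assume $\dim\mathcal U=n\ge1$. For $\epsilon>0$, define

$$s_\epsilon(x)=\sup_{U\ne0,\ \mathcal X_r}\frac{|P_\perp U(x)|^2}{\mathcal R^+(\mathcal X_r,H_\nu[U])+\epsilon\|U\|_\nu^2},\qquad s=\lim_{\epsilon\downarrow0}s_\epsilon .$$

The required inequality holds wherever $s$ is finite. The supremum can be taken over countable dense sets. So $s$ is jointly measurable in $x$ and any parameter on which $\nu$, or a spanning set of $\mathcal U$, depends measurably. By monotone convergence, it suffices to prove $\int s_\epsilon\,d\nu\le4n$.

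*Step 1: a spanning family.* Put $T(U)=\sum_{i>d_r}\lambda_i(H_\nu[U])$. This function is continuous and homogeneous of degree two, and $T(U)\le\mathcal R(\mathcal X_r,H_\nu[U])$ for every $\mathcal X_r$. The set $\{U:T(U)+\epsilon\|U\|_\nu^2\le1\}$ is compact and spans $\mathcal U$. Lemma A.1 and homogeneity give fields $U_1,\dots,U_{2n}$ with $T(U_i)\le1$ such that each $U\in\mathcal U$ can be written as

$$U=\sum_ic_iU_i,\qquad|c|^2\le T(U)+\epsilon\|U\|_\nu^2 . \tag{5}$$

*Step 2: a common scalar function space.* Let $\Pi_i$ project onto the $d_r$ leading eigenvectors of $H_\nu[U_i]$. Let $\mathcal F\subset L^2(\nu)$ be spanned by the components of all the fields $\Pi_iU_i$. Then $\dim\mathcal F\le2nd_r$.

Let $Q$ be the orthogonal projection onto $\mathcal F$, applied to fields componentwise, and put $E_i=U_i-QU_i$. Since $Q$ fixes $\Pi_iU_i$,

$$\|E_i\|_\nu^2\le\|(I-\Pi_i)U_i\|_\nu^2=T(U_i)\le1 .$$

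For an orthonormal basis $(\phi_j)$ of $\mathcal F$, define $a^2=\sum_j\phi_j^2$ and $b^2=\sum_i|E_i|^2$. Then $\int a^2d\nu\le2nd_r$ and $\int b^2d\nu\le2n$.

*Step 3: the pointwise bound.* By (5), $U=QU+\sum_ic_iE_i$. This holds at every point of the support, since all the functions are continuous. For a unit vector $v\perp\mathcal X_r$,

$$|v^\top QU(x)|=|Q(v^\top U)(x)|\le a(x)\|v^\top U\|_\nu\le a(x)\,\|P_\perp H_\nu[U]P_\perp\|^{1/2}.$$

Also $|\sum_ic_iE_i(x)|\le|c|\,b(x)$. The Cauchy–Schwarz inequality gives

$$|P_\perp U(x)|^2\le\Big(\frac{a(x)^2}{d_r}+b(x)^2\Big)\Big(d_r\|P_\perp H_\nu[U]P_\perp\|+T(U)+\epsilon\|U\|_\nu^2\Big).$$

Thus $s_\epsilon\le a^2/d_r+b^2$, and the right side has integral at most $4n$. ∎

## Appendix C: Proofs in Section 3

### C.1. Proof of Proposition 3.2

Put $v=\|g-\bar g\|_\mu^2$. Assumption 3.1 and $\nabla g=\frac12g\nabla l$ give $v\le\frac\kappa4\mathcal R(\mathcal X_r,H_1)$.

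Suppose $\varphi\propto\psi(x_r)^2\mu$ with $\psi>0$, and let $\theta\in[0,\pi/2]$ be the angle between $g$ and $\psi$ in $L^2(\mu)$. Since $\|g\|_\mu=1$,

$$D_H(\pi,\varphi)^2=1-\cos\theta\le\sin^2\theta\le\|g-\psi\|_\mu^2=v+\|\bar g-\psi\|_\mu^2 .$$

It remains to show $\mathbb E_M\|\bar g-\psi\|_\mu^2\le(c_\varphi-1)v$. Write $g_i=g(x_r,X_\perp^i)$.

- For $\varphi_g^M$, $\psi$ is the arithmetic mean of the $g_i$. Independence gives $v/M$.
- For $\varphi_f^M$, $\psi$ is their quadratic mean. The triangle inequality gives $(\psi-\bar g)^2\le\frac1M\sum_i(g_i-\bar g)^2$, hence the bound $v$.
- For $\varphi_l^M$, $\psi$ is their geometric mean, which lies between the smallest and largest $g_i$. Thus $(\psi-\bar g)^2\le\sum_i(g_i-\bar g)^2$, hence the bound $Mv$.

For $\varphi_l$, take $\psi=\exp(\overline{\log g})\le\bar g$. The ratio $z=g/\bar g$ has conditional mean $1$ and satisfies $z\ge e^{-L/2}$. Therefore

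$$z-1-\log z=(z-1)^2\int_0^1\frac{t\,dt}{1-t+tz}\le(z-1)^2\int_0^1\frac{dt}{\max(1-t,e^{-L/2})}=\Big(1+\frac L2\Big)(z-1)^2 .$$

The conditional mean of the left side is $\log(\bar g/\psi)$. Since $(1-e^{-a})^2\le a$ for $a\ge0$,

$$(\bar g-\psi)^2\le\bar g^2\log(\bar g/\psi)\le(1+L/2)\operatorname{var}_{\mu(x_\perp|x_r)}(g).$$

Integrating over $x_r$ completes the proof. ∎

### C.2. Proof of Corollary 3.3

Claim 1) follows from (2), (4) and Proposition 3.2.

For claim 2), put $e=\|\widehat H_0-H_0\|$. Weyl's inequality gives

$$\|\widehat P_\perp H_0\widehat P_\perp\|\le\lambda_{d_r+1}(\widehat H_0)+e\le\lambda_{d_r+1}(H_0)+2e .$$

Let $P_r$ project onto $\mathcal X_r^0$. Then $\operatorname{tr}((P_r-\widehat P_r)\widehat H_0)\le0$, so

$$\mathcal R(\widehat{\mathcal X}_r,H_0)-\mathcal R(\mathcal X_r^0,H_0)=\operatorname{tr}((P_r-\widehat P_r)H_0)\le2d_re .$$

Hence $\mathcal R^+(\widehat{\mathcal X}_r,H_0)\le\mathcal R^+(\mathcal X_r^0,H_0)+4d_re$. Now apply (4) to $\widehat{\mathcal X}_r$ and use $\mathbb E_me\le\sqrt{V/m}$. ∎

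## Appendix D: Proofs in Section 4

### D.1. Proof of Theorem 4.1

Put $p=d_y-2\ge2$, $q=d_r/2$ and $\rho=\delta/(pq)$. We use a switching model with $w=(u,v)\in\mathbb R^q\times\mathbb R^q$. Label $0$ has weight $1-\delta$ and $G_0=0$. For $1\le i\le p$ and $1\le j\le q$, label $(i,j)$ has weight $\rho$ and

$$G_{ij}(u,v)=\Big(u_j,\ \ K^2j+K^{-1}u_j,\ \ \big[K^2-K^{-2}(Kv_j+\tfrac12u_j^2)\big]e_i\Big)\in\mathbb R\times\mathbb R\times\mathbb R^p .$$

Fix the noise and a true parameter with label $(i^*,j^*)$, and let $K\to\infty$. The data have the form

$$y=(\eta_0,\ K^2j^*+\eta_1,\ K^2e_{i^*}+\eta_2).$$

Here $\eta_1$ and $\eta_2$ converge. The number $\eta_0$ does not depend on $K$, and has law $\mathcal N(0,2)$ given the label.

*The Gram matrix.* Put $c_j=\eta_0+K(j^*-j)$. On label $(i,j)$, only two components of $\nabla_wl=(\nabla_wG)^\top(y-G)$ are nonzero. The three blocks of $G_{ij}$ contribute, in order,

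$$(\partial_{u_j}l,\partial_{v_j}l)=(\eta_0-u_j,\,0)+(K(j^*-j),\,0)+\mathbf 1_{i\ne i^*}\,(u_j,K)+O(K^{-1}),$$

with the error measured in Gaussian $L^2$. The main term is $(c_j,K)$ for $i\ne i^*$ and $(c_j-u_j,0)$ for $i=i^*$.

Thus $B_0$ is block diagonal, with a $2\times2$ block for each $j$. On unit vectors $\theta$, the square root of the quadratic form of block $j$ is within $O(K^{-1})$ of the square root of

$$\rho\big[(p-1)(c_j\theta_1+K\theta_2)^2+(c_j^2+1)\theta_1^2\big]. \tag{6}$$

For $j\ne j^*$, (6) divided by $K^2$ converges to a positive definite form, so both eigenvalues diverge. For $j=j^*$, it converges to $\rho(p-1)\theta_2^2$. One eigenvalue then diverges, and the eigenvector of the other tends to the $u_{j^*}$-axis. Taking $\theta\propto(K,-\eta_0)$ shows that this other eigenvalue is at most $\rho(\eta_0^2+1)+o(1)$.

Consequently $B_0$ has the gap required in Lemma A.2, and $\mathcal X_*^0$ tends to the orthogonal complement of the $u_{j^*}$-axis. If $\eta_0^2\le2$, the residual $\lambda_{2q}(B_0)$ is eventually less than $4\rho$.

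*The posterior.* On every label other than $(i^*,j^*)$, the likelihood tends pointwise to zero. On $(i^*,j^*)$, it tends to a positive multiple of $e^{-(\eta_0-u_{j^*})^2/2}$. By dominated convergence, $g$ converges in $L^2(\mu)$. In the limiting posterior, $u_{j^*}$ is independent of the other coordinates and has law $\mathcal N(\eta_0/2,1/2)$.

The Hellinger affinity of this law with $\mathcal N(0,1)$ is at most $(8/9)^{1/4}$. By (3),

$$\lim_{K\to\infty}\Delta(\mathcal X_*^0)^2\ge1-(8/9)^{1/4}>1/36 .$$

*Conclusion.* The event that the label is not $0$ and $\eta_0^2\le2$ has probability greater than $0.68\,\delta$. Choose $K$ large by Fatou's lemma, and then $h$ small by Lemma A.2. This gives both displayed inequalities with probability at least $\delta/2$.

On that event, Proposition 3.2 gives $\mathcal R(\mathcal X_r^0,H_1)\ge4\Delta^2\ge1/9$. Also $\mathcal R^+(\mathcal X_r^0,H_0)\le12\delta/(d_y-2)$, since $d_r+1\le\frac32d_r$. The bound on $\Lambda[H_0]$ follows. ∎

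### D.2. Proof of Proposition 4.2

Take $N\ge2$ labels of equal weight, with $1/N<\epsilon$, and put $G_z(w)=Kz+w$. Write $Y=Kz^*+\eta$, where $z^*$ is the true label. The law of $\eta$ depends on neither $K$ nor $N$.

The derivative $\partial_wl=2(y-G)/(1+(y-G)^2)$ is bounded by $1$ in absolute value. As $K\to\infty$, it tends to zero on every label other than $z^*$. Hence $\limsup B_0\le1/N$.

The posterior concentrates on label $z^*$, and its $w$-density tends to a multiple of $e^{-w^2/2}/(1+(\eta-w)^2)$. The subspace $\mathcal X_*^0$ is the $t$-axis. By (3), $\Delta(\mathcal X_*^0)$ tends to the Hellinger distance between this density and $\mathcal N(0,1)$. That distance is a positive function of $\eta$ alone, so it exceeds a universal $c>0$ with probability at least $3/4$. Choose $K$ large and apply Lemma A.2. ∎

## Appendix E: Proof of Theorem 5.1

Write $k=d_y$ and $Z_\beta(y)=\int e^{-\beta|y-G|^2/2}\mu\,dx$, so that $\int Z_\beta\,dy=(2\pi/\beta)^{k/2}$.

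**Proof of claim 1).** Since $\pi_1/\pi_\beta\le Z_\beta/Z_1$, and $Y$ has density $(2\pi)^{-k/2}Z_1$, we have $\mathbb E\Lambda[H_\beta]\le\beta^{-k/2}$. This suffices for $\beta\ge1/8$.

Suppose $\beta<1/8$. For $c\in\mathbb R^k$, let $s_c$ be the function of Lemma 2.2 for $\nu_c=e^{-\beta|c-G|^2}\mu$ and $\mathcal U=\operatorname{span}\{\nabla l_y\}$. The inequality $|a+b|^2\le2|a|^2+2|b|^2$ gives

$$\nu_c\le e^{\beta|y-c|^2}Z_\beta(y)\,\pi_\beta^y,\qquad Z_\beta(y)\le e^{\beta|y-c|^2/2}Z_{\beta/2}(c).$$

The residual $\mathcal R^+$ is monotone and homogeneous in its matrix argument. Using the same inequality once more,

$$|P_\perp\nabla l_y(x)|^2\le s_c(x)\,e^{3\beta|y-G(x)|^2+3\beta|c-G(x)|^2}Z_{\beta/2}(c)\,\mathcal R^+(\mathcal X_r,H_\beta(y)).$$

Average over $c$ with the probability density $(4\beta/\pi)^{k/2}e^{-4\beta|c-G(x)|^2}$, and then over $x\sim\pi^y$. This yields $\Lambda[H_\beta]\le\mathbb E[e^{3\beta|\xi|^2}S(X)\mid Y]$, where

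$$S(x)=(4\beta/\pi)^{k/2}\int s_c(x)\,e^{-\beta|c-G(x)|^2}Z_{\beta/2}(c)\,dc .$$

By Fubini's theorem and $\int s_c\,d\nu_c\le4(k+1)$, we have $\mathbb ES(X)\le4(k+1)4^k$. Finally, $\xi$ is independent of $X$, and $\mathbb Ee^{3\beta|\xi|^2}=(1-6\beta)^{-k/2}\le2^k$.

**Proof of claim 2).** Put

$$\theta=\frac{1-\beta}2,\qquad a^2=\frac\theta\beta,\qquad\tau=e^{-\theta^2k/3},\qquad\epsilon^4=4\tau .$$

Use a switching model with $w=(u,v)\in\mathbb R^k\times\mathbb R^k$ and two labels. Label $1$ has weight $1-1/k$ and $G_1=au$. Label $0$ has weight $1/k$ and $G_0=\epsilon v$. With probability tending to one, $\big||Y|^2-k(1+a^2)\big|\le k^{2/3}$. All estimates below are uniform on this event, with constants depending on $\beta$.

For $b\in\{\beta,1\}$, let $p_b(z)$ be the mass of label $z$ under $\pi_b$. Gaussian integration gives

$$\log\frac{p_b(1)}{p_b(0)}=\frac k2\Big[\frac{b^2a^2(1+a^2)}{1+ba^2}-\log(1+ba^2)\Big]+o(k).$$

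At $b=1$, the bracket is $a^2-\log(1+a^2)>0$, so $p_1(1)\to1$. At $b=\beta$, the bracket is

$$\frac{\theta(1-\theta)}{1+\theta}-\log(1+\theta)\le-\frac{\theta^2}{1+\theta}<-\frac{2\theta^2}3 ,$$

where we used $\log(1+\theta)\ge\theta/(1+\theta)$ and $\theta<1/2$. So $p_\beta(1)/\tau$ tends to zero exponentially fast.

*The tempered subspace.* The gradient $\nabla_wl$ equals $(a(y-au),0)$ on label $1$ and $(0,\epsilon(y-\epsilon v))$ on label $0$. Hence $B_\beta$ is block diagonal. Its $u$-block has trace $p_\beta(1)\,O(k)$, which is less than $\tau$ for large $k$. Its $v$-block dominates

$$\frac{p_\beta(0)\,\epsilon^4}{1+\beta\epsilon^2}\,I\succeq2\tau I .$$

Thus $\mathcal X_*^\beta$ is the $(t,v)$-space, and the residual is less than $\tau=e^{-(1-\beta)^2k/12}$.

On label $1$, the posterior law of $u$ is Gaussian with covariance $(1+a^2)^{-1}I$. For the $(t,v)$-space this gives

$$\|\bar g\|_\mu^2\le p_1(0)+\Big(\frac{2\sqrt{1+a^2}}{2+a^2}\Big)^k\to0,$$

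so $\Delta(\mathcal X_*^\beta)\to1$.

*The prior-averaged subspace.* The $u$-block of $B_0$ dominates $(1-1/k)a^4I$, and its $v$-block has trace $O(\epsilon^2)$. Thus $\mathcal X_*^0$ is the $(t,u)$-space. On label $1$, $g$ depends only on $(t,u)$, so $\|\bar g\|_\mu^2\ge p_1(1)\to1$. Hence $\Delta(\mathcal X_*^0)\to0$.

For each $k$, apply Lemma A.2 at the temperatures $\beta$ and $0$, with $h=h(k)$ sufficiently small. ∎

## Appendix F: Proof of Theorem 6.1

We may assume $\omega<\infty$. Let a prime denote projection onto $W^\perp$, and let $\phi$ be the standard Gaussian density on $W^\perp$.

The field $\nabla l_y$ is affine in $y$. So for fixed $y'$, the fields $\nabla l_y$ with $y\in y'+W$ span a space of dimension at most $k+1$. Let $s_{y'}$ be the function of Lemma 2.2 for this space and $\nu=\mu$. As in Theorem 2.3,

$$\mathbb E\Lambda[H_0]\le\mathbb Es_{Y'}(X)=\iint s_{y'}(x)\,\phi(y'-G'(x))\,\mu(x)\,dx\,dy'\le4(k+1)\int\sup_x\phi(y'-G'(x))\,dy' .$$

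The last integral equals $\mathbb E\exp\sup_x\big(\langle\xi,G'(x)\rangle-\tfrac12|G'(x)|^2\big)$. Vitale's inequality [11] states that every bounded centred Gaussian process $(\Gamma_t)$ satisfies

$$\mathbb E\exp\sup_t\big(\Gamma_t-\tfrac12\operatorname{var}\Gamma_t\big)\le\exp\mathbb E\sup_t\Gamma_t .$$

The integral is therefore at most $e^\omega$. ∎
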